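\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rp}[1]{\operatorname{rank}_{\textup{psd}}^{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rational and real positive semidefinite rank agree asymptotically}
\author{Claude}
\date{Autonomous unpublished manuscript}

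\begin{document}

\begin{abstract}
Requiring the factors to be rational can increase the positive semidefinite (psd) rank of a rational matrix $M$. We ask whether this loss compounds over the Kronecker powers of $M$, and show that it does not. If $M$ has psd rank $k$, then $M^{\otimes n}$ has a rational psd factorization of size $O(nk^n)$, so the asymptotic psd rank is the same over $\QQ$, $\RR$ and $\CC$. When $M$ is a slack matrix of a rational $d$-polytope, the rational psd rank of $M^{\otimes n}$ divided by $(d+1)^n$ converges to the least degree of a totally real or CM field over which $M$ has a psd factorization of size $d+1$, and to infinity if there is no such field. We also give a $15\times 7$ matrix for which the ratio of the rational and real psd ranks of $M^{\otimes n}$ is at least a positive power of $n$.
\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} of \cite{GPT13,FMP12} depends on the field in which the factors lie. Gouveia, Fawzi and Robinson \cite{GFR14} found a slack matrix $M$ with real psd rank four and rational psd rank at least five, and Shitov \cite{Shi17} later separated $\QQ$ from every other real number field. In this note we ask whether the price of rationality is paid once per copy: does the ratio of the rational and real psd ranks of the Kronecker power $M^{\otimes n}$ grow exponentially with $n$? These powers arise when one generates $n$ independent samples of a bipartite distribution from a shared quantum state \cite{JSWZ13}.

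We show that the answer is negative for every rational matrix (Theorem~\ref{thm:upper} and Corollary~\ref{cor:asymptotic}). We then determine the loss that remains, for a class of matrices containing the slack matrices of all rational psd-minimal polytopes. In the limit it is the degree of a number field (Theorem~\ref{thm:limit}). For the matrix of \cite{GFR14}, the real psd rank of $M^{\otimes n}$ is $4^n$ and the rational psd rank is $(2-o(1))4^n$. For other matrices the ratio is unbounded (Proposition~\ref{prop:unbounded}).

Note that the analogous question for tensor rank has a classical answer, due to Sch\"onhage \cite[Ch.~15]{BCS97}: a fixed algebraic extension can be simulated at a cost independent of $n$. That argument does not preserve positivity, because a Galois conjugate of a psd matrix need not be psd. Indeed, Scheiderer \cite{Sch16} found rational polynomials that are sums of squares over $\RR$ but not over $\QQ$. It is known that psd rank is not multiplicative under Kronecker products \cite{LWW17}, and that nonnegative rank also depends on the field \cite{CKM17,Shi21}. We know of no earlier comparison of rational and real psd rank on Kronecker powers.

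Throughout, $K$ denotes a subfield of $\CC$ closed under complex conjugation, and $\langle A,B\rangle=\operatorname{trace}(AB)$.

\begin{definition}
Let $M$ be a nonnegative $p\times q$ matrix. A \emph{psd factorization of $M$ over $K$} of size $k$ consists of Hermitian psd matrices $A_1,\dots,A_p,B_1,\dots,B_q\in K^{k\times k}$ with $M_{ab}=\langle A_a,B_b\rangle$ for all $a,b$. We write $\rp{K}M$ for the least such $k$.
\end{definition}

Direct sums and Kronecker products of the factors show that $\rp{K}$ is subadditive and submultiplicative. For psd matrices, $\langle A,B\rangle=0$ if and only if $\ran A\subseteq\ker B$. Finally, the map
\begin{equation}\label{eq:realify}
X\longmapsto\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}
\end{equation}
preserves semidefiniteness and doubles inner products, so $\rp{\CC}M\le\rp{\RR}M\le2\rp{\CC}M$.

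Our upper bound rests on two lemmas about descending to $\QQ$. Call a subspace \emph{rational} if it is spanned by rational vectors. The first lemma is a bilinear version of the familiar rounding of a Gram matrix with rational kernel (see \cite{PP08} and \cite[Lemma~4.4]{Sch16}).

\begin{lemma}\label{lem:round}
Let $F\subset\RR$ be a number field of degree $D$. Suppose that a rational matrix $N$ has a psd factorization $(A_i,B_j)$ of size $r$ over $F$ in which every factor has a rational kernel. Then $\rp{\QQ}N\le Dr$.
\end{lemma}

\begin{proof}
The $\QQ$-linear maps $\pi:F\to\RR$ with $\pi(1)=1$ form a real affine space of dimension $D-1$. It contains the inclusion $\iota$, and the $\QQ$-valued maps are dense in it. Apply these maps to matrices entry by entry. If $X$ is a psd matrix over $F$ with rational kernel, then $\pi(X)$ is symmetric and vanishes on $\ker X$. Hence $\pi(X)$ is psd for all $\pi$ close enough to $\iota$.

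Choose a simplex with $\QQ$-valued vertices $\pi_1,\dots,\pi_D$ that contains $\iota$ in its interior and is so small that every $\pi_l(A_i)$ is psd. Write $\iota=\sum_l\lambda_l\pi_l$ with $\lambda_l>0$. Evaluating on a basis of $F$ gives an invertible rational linear system for the $\lambda_l$ with right-hand side in $F$, so $\lambda_l\in F$. We have
\[
N_{ij}=\sum_{l=1}^D\langle\pi_l(A_i),\lambda_lB_j\rangle .
\]
Now choose a $\QQ$-valued $\pi$ so close to $\iota$ that every $\pi(\lambda_lB_j)$ is psd. Applying $\pi$ to both sides gives $N_{ij}=\sum_l\langle\pi_l(A_i),\pi(\lambda_lB_j)\rangle$, which is a rational psd factorization of size $Dr$.
\end{proof}

The second lemma says that it is enough for the Galois group to permute the ranges and kernels of the factors. It need not permute the factors themselves.

\begin{lemma}\label{lem:descent}
Let $L\subset\CC$ be a Galois extension of $\QQ$ containing $\sqrt{-1}$, with group $G$ of order $D$. Suppose that a rational matrix $N$ equals $\sum_{\sigma\in G}N_\sigma$, where $N_\sigma$ has a psd factorization $(A_i^\sigma,B_j^\sigma)$ of size $r$ over $L$, and that
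\[
\ran A_i^\sigma=\sigma(\ran A_i^{\id}),\qquad \ker B_j^\sigma=\sigma(\ker B_j^{\id})
\]
as subspaces of $L^r$, for all $i,j,\sigma$. Then $\rp{\QQ}N\le D^2r$.
\end{lemma}

\begin{proof}
The matrices $A_i=\bigoplus_\sigma A_i^\sigma$ and $B_j=\bigoplus_\sigma B_j^\sigma$ factor $N$. Let $\theta_1,\dots,\theta_D$ be a basis of $L$ over $\QQ$. The matrix $\Theta=(\sigma(\theta_l))_{\sigma,l}\otimes I_r$ is invertible, and it maps $\QQ^{Dr}$ onto $\{(\sigma u)_\sigma:u\in L^r\}$. For a subspace $U\subseteq L^r$, the vectors $(\sigma(\theta_lu))_\sigma$ with $u\in U$ span $\bigoplus_\sigma\sigma(U)$. Thus $\Theta^{-1}\bigoplus_\sigma\sigma(U)$ is rational.

It follows that $\Theta^{-1}A_i(\Theta^{-1})^*$ has rational range, hence rational kernel, and that $\Theta^*B_j\Theta$ has rational kernel. These matrices still factor $N$ over $L$. Applying \eqref{eq:realify} and halving the row factors, we get a factorization of size $2Dr$ over $L\cap\RR$ with rational kernels. This field has degree $D/2$, so Lemma~\ref{lem:round} gives the result.
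\end{proof}

\begin{theorem}\label{thm:upper}
Let $M$ be a nonzero nonnegative rational matrix and let $k=\rp{\CC}M$. There is a constant $C_M$ such that
\[
\rp{\QQ}M^{\otimes n}\le C_M\,n\,k^n\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
Let $M$ have $p$ rows. By Tarski's transfer principle, $M$ has a psd factorization $(A_a,B_b)$ of size $k$ with algebraic entries. Choose $L$, $G$ and $D$ as in Lemma~\ref{lem:descent} so that $L$ contains these entries. For each $\sigma\in G$ choose any psd matrices $A_a^\sigma,B_b^\sigma$ over $L$ with
\[
\ran A_a^\sigma=\sigma(\ran A_a),\qquad\ker B_b^\sigma=\sigma(\ker B_b),
\]
for instance orthogonal projections. For $\sigma=\id$ keep the original factors. Put $(M_\sigma)_{ab}=\langle A_a^\sigma,B_b^\sigma\rangle$, so that $M_{\id}=M$. Since $\sigma$ preserves inclusions of subspaces, each $M_\sigma$ has the same support as $M$. Hence there is a rational $\varepsilon\in(0,1)$ such that $M_\sigma-\varepsilon M_\tau$ is positive on this support for all $\sigma,\tau\in G$.

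Consider the telescoping sums
\begin{equation}\label{eq:telescope}
H_{\sigma,\tau}:=M_\sigma^{\otimes n}-\varepsilon^nM_\tau^{\otimes n}
=\sum_{t=1}^n\varepsilon^{n-t}\,M_\sigma^{\otimes(t-1)}\otimes(M_\sigma-\varepsilon M_\tau)\otimes M_\tau^{\otimes(n-t)} .
\end{equation}
Factor $M_\sigma-\varepsilon M_\tau$ in size $p$ by assigning $e_ae_a^T$ to row $a$, and to each column the diagonal matrix of its entries. The ranges and kernels of these factors are coordinate subspaces that do not depend on $\sigma$ or $\tau$. Then \eqref{eq:telescope} gives a psd factorization of $H_{\sigma,\tau}$ over $L$ of size $npk^{n-1}$.

The range of a Kronecker product is the tensor product of the ranges. Its kernel is the sum of the subspaces obtained by putting one kernel in its position and the whole space in all other positions. So for every $\mu\in G$, the row ranges and column kernels in our factorization of $H_{\sigma,\sigma\mu}$ are the images under $\sigma$ of those for $H_{\id,\mu}$.

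Let $Y=\frac1D\sum_\tau M_\tau^{\otimes n}$. Then $\frac1D\sum_\tau H_{\id,\tau}=M^{\otimes n}-\varepsilon^nY$ and $\frac1{D^2}\sum_{\sigma,\tau}H_{\sigma,\tau}=(1-\varepsilon^n)Y$. Therefore
\[
M^{\otimes n}=\frac1D\sum_\tau H_{\id,\tau}+\frac{\varepsilon^n}{(1-\varepsilon^n)D^2}\sum_{\sigma,\tau}H_{\sigma,\tau}
=\sum_{\sigma\in G}\ \sum_{\mu\in G}w_{\sigma,\mu}H_{\sigma,\sigma\mu},
\]
where every $w_{\sigma,\mu}$ is rational and \emph{strictly positive}. Such weights change no range or kernel. Thus Lemma~\ref{lem:descent} applies to $N_\sigma=\sum_\mu w_{\sigma,\mu}H_{\sigma,\sigma\mu}$ with $r=Dnpk^{n-1}$, and gives $\rp{\QQ}M^{\otimes n}\le D^3npk^{n-1}$.
\end{proof}

\begin{corollary}\label{cor:asymptotic}
For a nonnegative rational matrix $M$, the asymptotic psd rank $\lim_{n\to\infty}(\rp{K}M^{\otimes n})^{1/n}$ does not depend on $K$.
\end{corollary}

\begin{proof}
We may assume $M\neq0$. The limit $R_K$ exists by submultiplicativity, and $R_\CC\le R_K\le R_\QQ$. Theorem~\ref{thm:upper}, applied to $M^{\otimes m}$, gives $R_\QQ^m\le\rp{\CC}M^{\otimes m}$ for every $m$. Hence $R_\QQ\le R_\CC$.
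\end{proof}

We turn to the loss that remains. The argument of \cite{GFR14} uses triangular submatrices to force all factors to have rank one, and we isolate the property that makes this possible.

\begin{definition}
A \emph{triangular submatrix} of size $k$ is given by rows $a_1,\dots,a_k$ and columns $b_1,\dots,b_k$ with $M_{a_lb_l}>0$ for all $l$ and $M_{a_lb_{l'}}=0$ for $l<l'$. A nonnegative rational matrix $M$ is \emph{$k$-flagged} if every row is the first row of such a submatrix and every column is the last column of one. For a $k$-flagged matrix we set
\[
\delta(M)=\min\{[K:\QQ]\ :\ K\text{ is a totally real or CM number field and }\rp{K}M=k\},
\]
with $\delta(M)=\infty$ if there is no such field.
\end{definition}

Recall that a number field $K\subset\CC$ is totally real or CM exactly when it is closed under conjugation and $\sigma(\bar x)=\overline{\sigma(x)}$ for all $x\in K$ and all embeddings $\sigma:K\to\CC$.

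Let $\Gamma$ be the bipartite graph on the rows and columns of $M$ whose edges are the nonzero entries, and fix a maximal spanning forest $\mathcal T$ of $\Gamma$. Scaling rows and columns by positive rationals changes none of the ranks $\rp{K}M^{\otimes n}$. So \emph{we assume from now on that $M$ equals $1$ on the edges of $\mathcal T$}.

The next proposition collects facts that are known over $\RR$ and $\CC$; see \cite{LT12}, \cite[Props.~2.6 and 3.2]{GRT13} and \cite[Thms.~4.1 and 4.2]{GGS17}. We recall the arguments because we need to keep track of the field.

\begin{proposition}\label{prop:known}
\quad
\begin{enumerate}
\item A rational slack matrix of a $d$-polytope, with rows indexed by vertices and columns by facets, is $(d+1)$-flagged.
\item If $M$ has a triangular submatrix of size $k$, then $\rp{\CC}M^{\otimes n}\ge k^n$ for all $n$.
\item A $k$-flagged matrix $M$ has $\rp{K}M=k$ if and only if there is a matrix $S$ over $K$ with $\rank S\le k$ and $|S_{ab}|^2=M_{ab}$ for all $a,b$.
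\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take a complete flag of faces $\emptyset=F_{-1}\subset F_0\subset\dots\subset F_d$ through the given vertex or facet. For $l=1,\dots,d+1$, let $a_l$ be a vertex of $F_{l-1}$ outside $F_{l-2}$, and let $b_l$ be a facet containing $F_{l-2}$ but not $a_l$.

(2) In a psd factorization, the subspaces $W_l=\ran A_{a_1}+\dots+\ran A_{a_l}$ increase strictly, since $\ker B_{b_l}$ contains $W_{l-1}$ but not $W_l$. So the size is at least $k$. A Kronecker product of triangular submatrices is triangular in the lexicographic order.

(3) If the size is $k$, then $\dim W_1=1$. So every row factor has rank one, and by symmetry so does every column factor. Write $A_a=u_ax_ax_a^*$ and $B_b=v_by_by_b^*$ with $x_a,y_b\in K^k$ and $u_a,v_b>0$. Rescale the vectors over $K$ so that $x_a^*y_b=1$ on $\mathcal T$. Then $u_av_b=1$ on $\mathcal T$, and hence whenever $a$ and $b$ lie in one component of $\Gamma$. So $S_{ab}=x_a^*y_b$ works. Conversely, write $S_{ab}=x_a^*y_b$ with $x_a,y_b\in K^k$ and take the factors $x_ax_a^*$ and $y_by_b^*$.
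\end{proof}

Over a totally real or CM field one can descend by taking traces, as is done for sums of squares in \cite{Hil09} and \cite[Sec.~1]{Sch16}.

\begin{lemma}\label{lem:trace}
If $M$ is $k$-flagged, then $\rp{\QQ}M^{\otimes n}\le\delta(M)\,k^n$.
\end{lemma}

\begin{proof}
Suppose that $K$ attains $D=\delta(M)<\infty$. By Proposition~\ref{prop:known}, $(M^{\otimes n})_{ij}=|x_i^*y_j|^2$ for some vectors $x_i,y_j\in K^{k^n}$. Regard $K^{k^n}$ as a $\QQ$-vector space of dimension $Dk^n$. The function
\[
x\longmapsto\frac1D\operatorname{Tr}_{K/\QQ}\bigl(|x^*y_j|^2\bigr)=\frac1D\sum_{\sigma:K\to\CC}|\sigma(x^*y_j)|^2
\]
is a rational psd quadratic form on this space, and its value at $x_i$ is $(M^{\otimes n})_{ij}$. In rational coordinates, let $B_j$ be its matrix and let $A_i=x_ix_i^T$.
\end{proof}

For the matching lower bound we must recover a number field from an arbitrary rational factorization of $M^{\otimes n}$. We will find some coordinates in which the factorization behaves like a flat vector bundle over a power of $\Gamma$. The field will be generated by eigenvalues of its monodromy.

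Fix a rational psd factorization $(A_i,B_j)$ of size $r$ of a matrix $N$. For a \emph{rectangle} $R=I\times J$ of row and column indices, define the $\QQ$-vector spaces
\[
U_I=\sum_{i\in I}\ran A_i,\qquad V_J=\bigcap_{j\in J}\ker B_j,\qquad\Lambda(R)=U_I/(U_I\cap V_J).
\]
For $i\in I$, view $A_i$ as an element of $\Sym^2U_I$ and let $[A_i]_R$ be its image in $\Sym^2\Lambda(R)$. For $j\in J$, the quadratic form $B_j$ induces a form $[B_j]_R$ on $\Lambda(R)$. Then $\langle[A_i]_R,[B_j]_R\rangle=N_{ij}$, so these give a rational psd factorization of the submatrix on $R$. Both $\sum_{i\in I}[A_i]_R$ and $\sum_{j\in J}[B_j]_R$ are positive definite. Put
\[
\rho(R)=\dim\Lambda(R)\le r,\qquad\alpha(R)=\dim\operatorname{span}\{[A_i]_R:i\in I\}\le\rho(R)^2 .
\]

\begin{lemma}\label{lem:rect}
\quad
\begin{enumerate}
\item If $R=I\times J\subseteq R'$, then $\rho(R)\le\rho(R')$ and $\alpha(R)\le\alpha(R')$. If $\rho(R)=\rho(R')$, then sending the class of $u\in U_I$ to the class of $u$ defines an isomorphism $\Lambda(R)\to\Lambda(R')$. It carries $[A_i]_R$ to $[A_i]_{R'}$ and $[B_j]_R$ to $[B_j]_{R'}$ for $i\in I$ and $j\in J$.
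\item If $R_l=I_l\times J_l\subseteq R$ and $N$ vanishes on $I_l\times J_{l'}$ for $l<l'$, then $\sum_l\rho(R_l)\le\rho(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R'=I'\times J'$. The natural map $\Lambda(I\times J')\to\Lambda(R)$ is surjective, the natural map $\Lambda(I\times J')\to\Lambda(R')$ is injective, and both respect the induced factors. This gives (1). For (2), note that $\rho(R)$ is the rank of the block matrix $(B_jA_i)_{j\in J,\,i\in I}$, and that $B_jA_i=0$ when $N_{ij}=0$. Listing the indices in the sets $I_l$ and $J_l$, with repetitions if necessary, gives a block triangular matrix whose diagonal blocks have ranks $\rho(R_l)$.
\end{proof}

In particular, the rational psd rank of a block triangular matrix is at least the sum of the rational psd ranks of its diagonal blocks. Over $\RR$ this is \cite[Thm.~2.10]{FGP15}.

In the next two lemmas, $M$ is $k$-flagged, $\Gamma$ is connected, and $N=M^{\otimes n}$. A \emph{cell} is an edge or a vertex of $\Gamma$. Each cell defines a rectangle of positive entries of $M$: an edge gives one entry, and a vertex gives all nonzero entries of its row or column. We partially order the set $\mathcal C$ of cells by putting each edge below its two endpoints, so that larger cells have larger rectangles. The symbol $*$ denotes the rectangle consisting of all of $M$. An $n$-tuple of cells and stars defines a rectangle of $M^{\otimes n}$, and by Lemma~\ref{lem:rect} both $\rho$ and $\alpha$ are monotone on $\mathcal C^n$. Let $\beta=1/(2k\nu)$, where $\nu$ is the number of edges of $\Gamma$.

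\begin{lemma}\label{lem:flat}
Let $1\le C<C'$, let $z=\lfloor2C'^2\rfloor+1$, and let $s,m$ be positive integers with
\[
m>\frac{z\,\beta^{-s}}{1-C/C'}\qquad\text{and}\qquad n\ge sm .
\]
Suppose that the factorization of $M^{\otimes n}$ has size $r\le Ck^n$. Then there are $s$ coordinates, and a tuple $\xi$ of cells in the other $n-s$ coordinates, such that
\begin{enumerate}
\item $\rho(*,\dots,*,\xi)\le C'k^s$, and
\item $\rho(\cdot,\xi)$ and $\alpha(\cdot,\xi)$ are constant on $\mathcal C^s$, and the value $e$ of $\rho(\cdot,\xi)$ is at most $C'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each vertex $v$ of $\Gamma$, fix a triangular submatrix of size $k$ with $v$ as its first row or last column. In the list of its diagonal entries, replace the one at $v$ by the cell $v$. The resulting list consists of $v$ and $k-1$ edges. Their rectangles satisfy the hypothesis of Lemma~\ref{lem:rect}(2), also after multiplication by any rectangle in the other coordinates.

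Define a random pair of cells $c^-\le c^+$ as follows. Choose uniformly an edge and an endpoint $v$ of it. With probability $1/k$, let $(c^-,c^+)$ be this edge and $v$. Otherwise let $c^-=c^+$ be a uniformly chosen edge from the list of $v$. Every pair consisting of an edge and an endpoint has probability at least $\beta$. Given $v$, the cell $c^+$ is uniform on the list of $v$. So for any coordinate and any rectangle $R$ in the remaining ones,
\begin{equation}\label{eq:average}
\EE\,\rho(c^-,R)\le\EE\,\rho(c^+,R)\le\rho(*,R)/k .
\end{equation}

Draw such a pair independently in each coordinate, and fix $m$ disjoint blocks of $s$ coordinates. Let $x_h\in\mathcal C^n$ use $c^+$ in the first $h$ blocks and $c^-$ elsewhere. Let $\xi_h$ be the common restriction of $x_{h-1}$ and $x_h$ to the coordinates outside block $h$. The function $f=\min(\rho+\alpha,z)$ is monotone and integer valued, so $0\le f(x_0)\le\dots\le f(x_m)\le z$.

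Call $\xi_h$ \emph{stable} if $f(c,\xi_h)=f(c',\xi_h)$ whenever $c\le c'$, with $c$ an $s$-tuple of edges and $c'$ an $s$-tuple of vertices. Given an unstable $\xi_h$, we have $f(x_h)\ge f(x_{h-1})+1$ with probability at least $\beta^s$. Hence for some $h$,
\[
\Pr[\xi_h\text{ is unstable}]\le z\beta^{-s}/m<1-C/C'.
\]
Applying \eqref{eq:average} in each coordinate outside block $h$ gives $\EE\,\rho(*,\dots,*,\xi_h)\le r/k^{n-s}\le Ck^s$. By Markov's inequality, (1) fails for $\xi_h$ with probability at most $C/C'$. So some stable $\xi$ satisfies (1).

Any two comparable elements of $\mathcal C^s$ lie between a tuple of edges and a tuple of vertices, so $f(\cdot,\xi)$ agrees on them. Since $\Gamma$ is connected, $f(\cdot,\xi)$ is constant. By (1) and \eqref{eq:average}, some $c\in\mathcal C^s$ has $\rho(c,\xi)\le C'$, and there $\rho+\alpha\le 2C'^2<z$. Thus $\rho+\alpha$ is itself constant. Both summands are monotone, so each agrees on comparable elements and is constant as well.
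\end{proof}

\begin{lemma}\label{lem:field}
If the conclusion of Lemma~\ref{lem:flat} holds and $C'<(1+1/k)^s$, then $\delta(M)\le e$.
\end{lemma}

\begin{proof}
\emph{Step 1: commuting matrices.} Write $\Lambda(c)=\Lambda(c,\xi)$ for $c\in\mathcal C^s$, and regard $c$ as a cell of the cubical complex $\Gamma^s$. Lemma~\ref{lem:rect} gives isomorphisms $\Lambda(c)\to\Lambda(c')$ for $c\le c'$, compatible with composition. So we can transport vectors along the edges of $\Gamma^s$, and transport along a path within a single cube depends only on the ends of the path. The subcomplex $\mathcal T^s$ is simply connected and contains every vertex. Transport within it therefore identifies the spaces at all vertices with one space $E=\QQ^e$. Here $e\ge1$, because the rectangles consist of positive entries.

Let $ab$ be an edge of $\Gamma$, with $a$ a row and $b$ a column. Moving from $a$ to $b$ in coordinate $t$, with the other coordinates at vertices, gives a matrix $g_t(a,b)\in GL(E)$. It is the identity if $ab\in\mathcal T$. Transport around the product of $ab$ with an edge in another coordinate is trivial. Taking that edge in $\mathcal T$ shows that $g_t(a,b)$ does not depend on the other coordinates. Taking it arbitrary then shows that $g_t(a,b)$ and $g_{t'}(a',b')$ commute for $t\ne t'$. Put $g_t(a,b)=0$ when $M_{ab}=0$.

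\emph{Step 2: a matrix of rank at most $k$.} Let $I_0\times J_0$ be the rectangle of $\xi$. Let $i$ and $j$ range over $s$-tuples of rows and of columns of $M$; these are also vertices of $\Gamma^s$. The natural map
\[
\bigoplus_iU_{\{i\}\times I_0}\longrightarrow\bigoplus_j\QQ^r/V_{\{j\}\times J_0}
\]
has rank $\rho(*,\dots,*,\xi)$. Its block from $i$ to $j$ is zero if $(M^{\otimes s})_{ij}=0$. Otherwise this block is the composition
\[
U_{\{i\}\times I_0}\twoheadrightarrow\Lambda(i)\longrightarrow\Lambda(j)\hookrightarrow\QQ^r/V_{\{j\}\times J_0},
\]
whose middle map is transport across the cube with edges $i_tj_t$. Hence the block matrix with blocks $\prod_tg_t(i_t,j_t)$ has rank at most $C'k^s<(k+1)^s$.

For each $t$ the invertible matrices $g_t(a,b)$ generate a group, and the direct product of these $s$ groups acts on $E\otimes\CC$. Choose an irreducible subrepresentation. It has the form $E_1\otimes\dots\otimes E_s$, with the $t$th group acting on $E_t$. On this subspace the block matrix restricts to $S_1\otimes\dots\otimes S_s$, where the blocks of $S_t$ are the actions of the $g_t(a,b)$ on $E_t$. So $\prod_t\rank S_t<(k+1)^s$, and we may fix $t$ with $\rank S_t\le k$.

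A triangular submatrix of $M$ shows that $\rank S_t\ge k\dim E_t$. Therefore $\dim E_t=1$. We obtain a complex matrix $S=(S_{ab})$ of rank at most $k$ and a nonzero vector $w\in E\otimes\CC$ with
\begin{equation}\label{eq:eigen}
g_t(a,b)\,w=S_{ab}\,w\qquad\text{for all }a,b .
\end{equation}

\emph{Step 3: every eigenvalue of $g_t(a,b)$ has modulus $\sqrt{M_{ab}}$.} This is clear if $M_{ab}=0$. Extend $\xi$ to a tuple $\xi'$ of length $n-1$ by fixing a vertex in each free coordinate other than $t$. Let $I_1\times J_1$ be its rectangle, on which $Z=M^{\otimes(n-1)}$ is positive. For a row $a$, a column $b$ and $x\in I_1$, put
\[
X_{a,x}=\frac{[A_{(a,x)}]_{(a,\xi')}}{\sum_{y\in J_1}Z_{xy}}\in\Sym^2E,\qquad Q_b=\sum_{y\in J_1}[B_{(b,y)}]_{(b,\xi')} .
\]
Both $\sum_xX_{a,x}$ and $Q_b$ are positive definite. For an edge $ab$ and $g=g_t(a,b)$, Lemma~\ref{lem:rect}(1) gives
\begin{equation}\label{eq:pairing}
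\langle gX_{a,x}g^T,Q_b\rangle=M_{ab}\qquad\text{for all }x\in I_1 .
\end{equation}
Since $\alpha$ is constant, our isomorphisms carry the spans of the induced row factors onto one another. So $\mathcal L=\operatorname{span}\{X_{a,x}:x\in I_1\}$ does not depend on $a$, and $g\mathcal Lg^T=\mathcal L$.

For $ab\in\mathcal T$, equation \eqref{eq:pairing} reads $\langle X_{a,x},Q_b\rangle=1$. As $\mathcal T$ is connected, all the $Q_b$ define the same linear functional $\ell$ on $\mathcal L$, and $\ell(X_{a,x})=1$ for all $a$ and $x$. For an arbitrary edge $ab$, equation \eqref{eq:pairing} now says that $\ell(gXg^T)=M_{ab}\,\ell(X)$ for all $X\in\mathcal L$. Take $X\in\mathcal L$ positive definite and set $\tilde g=g/\sqrt{M_{ab}}$. Then
\[
\langle\tilde g^{\,l}X(\tilde g^{\,l})^T,Q_b\rangle=\ell(X)\qquad\text{for all }l\in\ZZ .
\]
Since $X$ and $Q_b$ are positive definite, the positive and negative powers of $\tilde g$ are bounded. So its eigenvalues have modulus one.

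\emph{Step 4: the field.} The entries of $S$ are eigenvalues of rational matrices, so they generate a number field $K$. We may take $w\in K^e$ in \eqref{eq:eigen}. For each embedding $\sigma:K\to\CC$, the vector $\sigma(w)$ is a common eigenvector of the $g_t(a,b)$, with eigenvalues $\sigma(S_{ab})$. Distinct embeddings give distinct tuples of eigenvalues. So these vectors are linearly independent, and $[K:\QQ]\le e$.

By Step 3, $|\sigma(S_{ab})|^2=M_{ab}$ for every $\sigma$. Hence for each edge $ab$ we have $\overline{S_{ab}}=M_{ab}/S_{ab}\in K$ and
\[
\sigma(\overline{S_{ab}})=M_{ab}/\sigma(S_{ab})=\overline{\sigma(S_{ab})}.
\]
Thus $K$ is totally real or CM, and $\rp{K}M=k$ by Proposition~\ref{prop:known}.
\end{proof}

We can now identify the limit.

\begin{theorem}\label{thm:limit}
Let $M$ be $k$-flagged, for example a rational slack matrix of a polytope of dimension $k-1$. Then
\[
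\lim_{n\to\infty}\frac{\rp{\QQ}M^{\otimes n}}{k^n}=\delta(M).
\]
If $\delta(M)=\infty$, then there is a $\gamma>0$ such that $\rp{\QQ}M^{\otimes n}\ge n^\gamma k^n$ for all large $n$.
\end{theorem}

\begin{proof}
Write $C_n(M)=k^{-n}\rp{\QQ}M^{\otimes n}$. By Proposition~\ref{prop:known} and Lemma~\ref{lem:trace}, $1\le C_n(M)\le\delta(M)$.

Suppose first that $\Gamma$ is connected, and let $1\le C<C'<\delta(M)$. Take the least $s$ with $(1+1/k)^s>C'$ and the least $m$ allowed by Lemma~\ref{lem:flat}. If $n\ge sm$ and $C_n(M)\le C$, then Lemmas~\ref{lem:flat} and~\ref{lem:field} give $\delta(M)\le C'$, a contradiction. So $C_n(M)>C$ for all $n\ge sm$, which proves the limit. If $\delta(M)=\infty$, apply this with $C=C_n(M)$ and $C'=2C$ to get $n<sm$. Here $s=O(\log 2C)$, so $sm\le(2C)^{\gamma'}$ for a constant $\gamma'$ depending only on $M$. Any positive $\gamma<1/\gamma'$ then works.

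In general, let $N_1,\dots,N_h$ be the diagonal blocks of $M$ given by the components of $\Gamma$. Let $k_l$ be the largest size of a triangular submatrix of $N_l$, so that $\sum_lk_l\ge k$. If $\sum_lk_l>k$, then $\delta(M)=\infty$ and $C_n(M)\ge(1+1/k)^n$, and we are done. Otherwise each triangular submatrix of $M$ of size $k$ meets $N_l$ in one of size $k_l$, so $N_l$ is $k_l$-flagged. Then $N=N_1\otimes\dots\otimes N_h$ is $\kappa$-flagged, where $\kappa=\prod_lk_l$. Its graph is connected, since one can move between rows one coordinate at a time. So the theorem holds for $N$.

We claim that $\delta(N)\ge\delta(M)$. Suppose $\rp{K}N=\kappa$, and take $S$ as in Proposition~\ref{prop:known}(3) for a scaling of $N$. For each $l$, the matrix $N$ has a block triangular submatrix with $\kappa/k_l$ diagonal blocks, each a scaling of $N_l$. One of the corresponding blocks of $S$ has rank at most $k_l$. So $\rp{K}N_l\le k_l$ for all $l$, and $\rp{K}M=k$. This proves the claim.

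Finally, $M^{\otimes n}$ is block diagonal with blocks $N_{l_1}\otimes\dots\otimes N_{l_n}$. Suppose every index occurs at least $n'=\lfloor n/(2k)\rfloor$ times among $l_1,\dots,l_n$. Then this block is the Kronecker product of $N^{\otimes n'}$ with a matrix that has a triangular submatrix of size $\kappa^{-n'}\prod_tk_{l_t}$. By Lemma~\ref{lem:rect}(2), its rational psd rank is at least $C_{n'}(N)\prod_tk_{l_t}$. By the law of large numbers, the products $\prod_tk_{l_t}$ for these blocks sum to $(1-o(1))k^n$. Hence $C_n(M)\ge(1-o(1))\,C_{n'}(N)$, and both assertions follow.
\end{proof}

Our first application is to the matrix that prompted the question.

\begin{corollary}
Let $M$ be the $8\times6$ matrix of \cite{GFR14}, a slack matrix of the polytope $0\le x\le1$, $0\le y\le1+x$, $0\le z\le1$. Then $\rp{\RR}M^{\otimes n}=4^n$ and $\rp{\QQ}M^{\otimes n}=(2-o(1))\,4^n$.
\end{corollary}

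\begin{proof}
It is shown in \cite{GFR14} that the nonnegative entry-wise square root of $M$ has rank four, and that $\rp{\QQ}M>4$. This square root has entries in $\QQ(\sqrt2)$, so $\delta(M)=2$. Now apply Proposition~\ref{prop:known} and Theorem~\ref{thm:limit}.
\end{proof}

\begin{remark}
CM fields are needed in Theorem~\ref{thm:limit} even when $\rp{\RR}M=k$. Let $p_1,\dots,p_m$ be distinct primes with $p_l=|\pi_l|^2$ for Gaussian integers $\pi_l$. Consider the $(m+2)$-polytope given by $0\le x,z\le1$ and $0\le y_l\le1+(p_l-1)x$. Its vertices have $y_l=p_l^x\eta_l$ with $x,z,\eta_l\in\{0,1\}$. The slacks are the squared moduli of the functions
\[
x,\quad1-x,\quad z,\quad1-z,\quad\pi_l^x\eta_l,\quad\pi_l^x(1-\eta_l),
\]
which span a space of dimension $m+3$. The same holds with $\sqrt{p_l}$ in place of $\pi_l$. The slack matrix contains $\left(\begin{smallmatrix}1&1\\1&p_l\end{smallmatrix}\right)$, so by Proposition~\ref{prop:known}(3) a real field admitting a factorization of size $m+3$ contains every $\sqrt{p_l}$. Such a field has degree at least $2^m$, and yet the limit is $2$, attained by $\QQ(\sqrt{-1})$.
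\end{remark}

The last proposition shows that the factor $n$ in Theorem~\ref{thm:upper} cannot be replaced by a constant, or even by $n^{o(1)}$. Consider the graph on $\{0,1,2,3,4\}$ with the following edges and squared lengths:
\[
\begin{array}{c|ccccccc}
uv&01&02&12&03&13&24&34\\\hline
\ell_{uv}&1&1&2&1&1&1&4
\end{array}
\]
Let $M$ be the $15\times7$ matrix with columns $0,1,2,3,4,\infty,\infty'$ and the following rows: $e_u+e_v+\ell_{uv}e_w$ for each edge $uv$ and each $w\in\{\infty,\infty'\}$, and a last row $e_\infty+e_{\infty'}$.

\begin{proposition}\label{prop:unbounded}
This matrix has $\rp{\CC}M=5$ and $\rp{\RR}M^{\otimes n}\le2\cdot5^n$, but there is a $\gamma>0$ such that $\rp{\QQ}M^{\otimes n}\ge n^\gamma\,5^n$ for all large $n$.
\end{proposition}

\begin{proof}
A triangular submatrix amounts to a sequence of rows, each nonzero in a column where all earlier rows vanish. Start with the row of any edge, grow a spanning tree using the same $w$, and end with the last row. Alternatively, start with the last row and grow a spanning tree. Any vertex can be reached last, since deleting one vertex leaves the graph connected. These sequences show that $M$ is $5$-flagged. The entries equal to $1$ contain a spanning tree of $\Gamma$, so no scaling is needed.

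Let $z_0=0$, $z_1=1$, $z_2=\sqrt{-1}$ and $z_3=(1-\sqrt{-3})/2$. Then $|z_2-z_3|^2=2+\sqrt3$ lies between $1$ and $9$. So there is a $z_4\in\CC$ for which $|z_u-z_v|^2=\ell_{uv}$ holds on all edges. The matrix with rows $e_u-e_v-(z_u-z_v)e_w$ and $e_\infty-e_{\infty'}$ has squared moduli $M$. Its kernel contains $(1,1,1,1,1,0,0)$ and $(z_0,\dots,z_4,1,1)$. Hence $\rp{\CC}M=5$, and \eqref{eq:realify} gives the bound over $\RR$.

By Theorem~\ref{thm:limit}, it remains to show that $\delta(M)=\infty$. Suppose that $K$ is totally real or CM and that $S$ is as in Proposition~\ref{prop:known}(3). Two independent vectors in $\ker S$ give vectors $\lambda_b$ spanning $K^2$, one for each column, with $\sum_bS_{ab}\lambda_b=0$ for every row $a$. By the last row, $\lambda_{\infty'}$ is a multiple of $\lambda_\infty$. If $\lambda_\infty$ were zero, then $\lambda_0,\dots,\lambda_4$ would be proportional and the vectors would not span. So we may choose coordinates with $\lambda_\infty=(0,1)$.

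Write $\lambda_u=(x_u,y_u)$. The row $a$ given by the edge $uv$ and $w=\infty$ yields
\[
S_{au}x_u+S_{av}x_v=0,\qquad S_{au}y_u+S_{av}y_v=-S_{a\infty}.
\]
Thus all the $|x_u|$ are equal. They are nonzero because the vectors span, and we may assume that they equal $1$. The points $z_u=y_u/x_u\in K$ then satisfy $|z_u-z_v|^2=\ell_{uv}$ on all edges. Subtracting $z_0$ and dividing by $z_1-z_0$, we may assume $z_0=0$ and $z_1=1$. This forces $z_2=\pm\sqrt{-1}$ and $z_3=(1\pm\sqrt{-3})/2$, so $|z_2-z_3|^2=2\pm\sqrt3$.

Some embedding $\sigma$ of $K$ sends this number to $2-\sqrt3<1$. Since $\sigma$ commutes with conjugation,
\[
|\sigma z_2-\sigma z_3|<1,\qquad|\sigma z_2-\sigma z_4|=1,\qquad|\sigma z_3-\sigma z_4|=2,
\]
which contradicts the triangle inequality.
\end{proof}

\begin{remark}
For this matrix, the ratio of the rational and real psd ranks of $M^{\otimes n}$ eventually lies between $n^\gamma/2$ and $C_Mn$. We do not know whether linear growth occurs.
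\end{remark}

\end{document}
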